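# Full Abstraction of the RustHorn Translation for a Safe First-Order Core of Rust

Claude

*Autonomous unpublished manuscript*

**Abstract.** RustHorn translates Rust programs into constrained Horn clauses (CHCs) by pairing the current value of each mutable reference with a prophecy of its final value. Its correctness theorem, for the safe first-order calculus COR, covers terminating calls of functions whose arguments and results contain no references. We extend that theorem to every COR function and to divergence. From the clauses of a function we extract a set of returns and a set of divergences. We prove that COR clients cannot distinguish two functions exactly when these sets coincide. The extraction erases prophecies behind shared references, omits values that COR's lifetime rules make unobservable, and admits infinite prophecies for divergence. Examples show that each of these adjustments is necessary.

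## 1 Introduction

A verifier based on *constrained Horn clauses* (CHCs) describes each function by a predicate and leaves it to a solver to find a model. RustHorn, due to Matsushita, Tsukada and Kobayashi [11], does this for Rust without representing the memory. A mutable reference becomes a pair ⟨a, a°⟩, where a is its current target and the *prophecy* a° is the target at the end of the borrow. Their running example is the following.

```rust
fn take_max<'a>(a: &'a mut i32, b: &'a mut i32) -> &'a mut i32 {
  if *a >= *b { a } else { b }
}
```

It is translated into two clauses:

> TakeMax(⟨a,a°⟩, ⟨b,b°⟩, r) ⟸ a ≥ b ∧ b° = b ∧ r = ⟨a,a°⟩
>
> TakeMax(⟨a,a°⟩, ⟨b,b°⟩, r) ⟸ a < b ∧ a° = a ∧ r = ⟨b,b°⟩.

The main theorem of [11] concerns a core calculus, COR. It identifies the least model of the clauses with the input-output relation of every *simple* function, that is, one with no references in its signature. A simple function may call `take_max`, but the theorem does not describe the predicate TakeMax itself. It also says nothing about infinite executions.

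Later work proves that prophetic specifications are *sound* for functions with references, in richer languages [8,15] and also for termination [10]. We ask whether the clauses are *exact*. Do they record everything that a caller can observe about a function, and nothing else? This property is called *full abstraction*.

### 1.1 Challenges in Interpreting Functions with References

When `take_max` returns, the prophecy of its result has not been fulfilled. The meaning of a tuple therefore depends on what the caller does afterwards. With nested references, a prophecy contains further references with prophecies of their own, and the lifetime rules restrict the order in which the caller can handle them.

The least model also records too much. A shared reference to a mutable reference carries a prophecy that its holder cannot read. As a result, indistinguishable functions can have different least models (Example 1).

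Divergence raises a further problem. Consider this function on lists.

```rust
fn grow(m: &mut List) {
  *m = Cons(0, Box::new(Nil));
  match m { Cons(_, t) => grow(t), Nil => () }
}
```

Its recursive clause is

> Grow(⟨xs, xs°⟩) ⟸ xs° = 0 :: ys° ∧ Grow(⟨nil, ys°⟩).

The prophecy gets shorter at each call. Over finite lists the clause thus has no infinite unfolding, although `grow` always diverges.

A caller can likewise grow a list forever through a reference that some function has *returned*. That terminating call then involves an infinite prophecy, and its tuple is not in the least model. It is not evident that functions with equal least models are interchangeable in such a caller.

### 1.2 Our Approach: Test Prophecies with Clients

**Key Idea.** We turn a tuple into a client that plays out the future which the tuple describes. For (⟨0,1⟩, ⟨0,0⟩, ⟨0,1⟩), the client borrows two cells holding 0 and calls the function. It checks that the result points to 0, writes 1 through it, and ends the borrow. Finally it checks that the cells hold 1 and 0. This client separates `take_max` from the variant that uses `>`. For arbitrary types, we give a decidable condition, *admissibility*, under which such a client exists. We also show that no other tuples matter.

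For infinite prophecies we use a conservation law. Count the nodes of a tuple with a sign that flips on entering a prophecy. This count, together with the current values of the arguments, determines the size of every symbolic summary of a call that produces the tuple. Only finitely many summaries can therefore account for the successive approximations of an infinite tuple, and one of them accounts for the limit. This holds even though COR has unbounded nondeterminism.

**Contributions.** For every COR function f we define sets Ret(f) and Div(f) from its clauses. The signature may contain nested references, recursive types and lifetime constraints. We prove the following (Theorem 1).

- For each admissible candidate, membership in either set is detected by a client that does not depend on f.
- The sets characterize contextual refinement, both for returned values and for divergence.

For a large class of signatures, which includes all simple ones and that of `take_max`, Ret(f) is the unmodified least model (Corollary 1). The proof uses the results of [11] on simple functions, stated below as Propositions 1 and 2.

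Section 2 recalls COR and defines clients. Section 3 presents the theorem, with examples and consequences. Section 4 discusses related work and Section 5 concludes. Appendix A contains the full proof.

## 2 Core Language: Calculus of Ownership and Reference

The calculus is that of [11, §2], unchanged. We recall what the proofs need.

### 2.1 Syntax

Types and pointer kinds are given by

> T ::= X | μX.T | P T | T₀ + T₁ | T₀ × T₁ | int | unit,  P ::= own | mut_α | immut_α.

Here α is a lifetime variable, and bool is unit + unit. The types mut_α T and immut_α T are *reference types*, mutable and shared respectively. Each type variable is bound, and is separated from its binder by a pointer. We often view a type as the tree obtained by unfolding all its μ's.

A program is a finite set of mutually recursive functions. A signature

> Σ = ⟨lifetime parameters | constraints α ≤ β⟩ (x₁: T₁, …, xₙ: Tₙ) → U

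has pointer types Tᵢ and U. A function is *simple* if it has no lifetime parameters. A function body is a set of labeled statements with a label `entry`. A statement is an instruction followed by a `goto`, a two-way `match`, or a `return`.

### 2.2 Type System

Each label has a context consisting of typed variables and a preordered set of lifetimes. This set contains every lifetime that the variables mention. A variable is either *active* or *frozen until* some lifetime, and only active variables can be operands. A lifetime that is not a parameter is *local*.

Table 1 lists most operations. Its last two columns are explained in §3.1.

**Table 1.** Operations of COR. In rows 11 and 13, P is own or immut_α.

| | Operation | Types | Values | Resolution |
|---|---|---|---|---|
| 1 | `let y = mutbor_α x` | own T → mut_α T | ⟨v⟩ → y = ⟨v,q⟩, x = ⟨q⟩ | |
| 2 | | mut_β T → mut_α T | ⟨v,r⟩ → y = ⟨v,q⟩, x = ⟨q,r⟩ | |
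| 3 | `drop x` | own T or immut_α T | v is discarded | |
| 4 | | mut_α T | ⟨v,p⟩ is discarded | p := v |
| 5 | `immut x` | mut_α T → immut_α T | ⟨v,p⟩ → ⟨v⟩ | p := v |
| 6 | `let y = *x` | own P T → P T | ⟨v⟩ → v | |
| 7 | | immut_α P T → immut_α T | ⟨⟨v⟩⟩ or ⟨⟨v,r⟩⟩ → ⟨v⟩ | |
| 8 | | mut_α own T → mut_α T | ⟨⟨v⟩,p⟩ → ⟨v,q⟩ | p := ⟨q⟩ |
| 9 | | mut_α immut_β T → immut_α T | ⟨⟨v⟩,p⟩ → ⟨v⟩ | p := ⟨v⟩ |
| 10 | | mut_α mut_β T → mut_α T | ⟨⟨v,r⟩,p⟩ → ⟨v,q⟩ | p := ⟨q,r⟩ |
| 11 | `let (*y0,*y1) = *x` | P (T₀×T₁) → P T₀, P T₁ | ⟨(v₀,v₁)⟩ → ⟨v₀⟩, ⟨v₁⟩ | |
| 12 | | the same with mut_α | ⟨(v₀,v₁),p⟩ → ⟨v₀,q₀⟩, ⟨v₁,q₁⟩ | p := (q₀,q₁) |
| 13 | `match *x`, branch i | P (T₀+T₁) → P Tᵢ | ⟨injᵢ v⟩ → ⟨v⟩ | |
| 14 | | the same with mut_α | ⟨injᵢ v,p⟩ → ⟨v,q⟩ | p := injᵢ q |
| 15 | `let *y = x` | T → own T | v → ⟨v⟩ | |
| 16 | `let *y = inj_i *x` | own Tᵢ → own (T₀+T₁) | ⟨v⟩ → ⟨injᵢ v⟩ | |
| 17 | `let *y = (*x0,*x1)` | own T₀, own T₁ → own (T₀×T₁) | ⟨v₀⟩, ⟨v₁⟩ → ⟨(v₀,v₁)⟩ | |

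Rows 1 and 2 keep x and freeze it until α. They require that α is local and that α ≤ γ for every lifetime γ in the type of x. All other rows consume their operands. Row 3 applies to own T only if every own and mut in T lies below an immut. The remaining operations are as follows.

- **Data.** `swap(*x,*y)` exchanges the current targets of x: mut_α T and of y: own T or y: mut_β T. A target of type T can be copied into a new owning pointer if every own and mut in T lies below an immut. Constants, integer operations (including `==`) and `rand()`, which yields any integer, also create owning pointers.
- **Subtyping.** `x as U` passes to a supertype. Subtyping is reflexive and transitive, folds and unfolds μ, and may shorten the lifetime of a reference. It is covariant in sums, products, own and immut, and invariant in mut. It includes the Amber rule [2], which derives μX.T ≤ μY.U from a derivation of T ≤ U under the assumption X ≤ Y. It also includes the two-sided version of that rule.
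- **Lifetimes.** `intro α` adds a local lifetime below all parameters, and `α ≤ β` orders two local lifetimes. `now α` removes a local lifetime and activates the variables frozen until it. The outcome must again be a context. Thus no variable's type may mention α, and no other lifetime may lie below α.
- **Calls.** A call instantiates the lifetime parameters subject to their constraints and consumes its arguments. At `return x`, the only variable is x, which is active, and no local lifetime remains.

All programs in this paper are well typed.

### 2.3 Concrete Operational Semantics and Clients

The concrete semantics of [11, §2.3] runs a program on a stack and a heap of integers. Let h be a simple function. We say that h *can return* w on ū if some execution starts with the inputs ū stored in disjoint cells and ends with a result that reads out as w. This is the relation h^COS(ū, w) of [11]. We say that h *can diverge* on ū if some execution from such a start is infinite. We use the concrete semantics only through Propositions 1 and 2.

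A *client* K for Σ is a program that may also call an undefined function □ of signature Σ, and that has a designated simple function `main`. Let f be a function of signature Σ in a program Π. We write K[f] for the union of K and Π, with names kept apart and □ replaced by f. Its behavior is that of `main`. For f and g of signature Σ we define:

- f ⊑_ret g if, for every client K and every input, each value that K[f] can return can also be returned by K[g].
- f ⊑_div g if, for every client K, K[g] can diverge on every input on which K[f] can.

We call f and g *contextually equivalent* if both relations hold in both directions.

## 3 CHC Representation of Arbitrary COR Functions

### 3.1 Translation from COR Programs to CHCs

A *value* is a finite tree built from integers, (), injᵢ, pairs, ⟨v⟩ for own and immut, and ⟨v,w⟩ for mut. In ⟨v,w⟩, both components have the target type.

The translation of [11] has a predicate f_L for each label L of each function f. It relates the values of the variables at L to the eventual result. An operation leading from L to L′ gives the clause

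> f_L(values before, res) ⟸ f_L′(values after, res).

The values are those of Table 1. The new prophecies q, q₀, q₁ are arbitrary, and a resolution p := s is read as the constraint p = s. The data operations act on current targets in the evident way. Subtyping and lifetime instructions change no value. A call y = g(x̄) adds g_entry(x̄, y) to the body of the clause, and `return x` equates res with x.

Let M(f) be the interpretation of f_entry in the least model. Its elements (v̄, w) are called *tuples*.

**Proposition 1 ([11, Theorem 1]).** *A simple function h can return w on ū if and only if (ū, w) ∈ M(h).*

The clauses can also be run as a stack machine. A frame holds a label and the values of the variables, and a suspended frame holds the label at which it will resume. The machine guesses each new prophecy and blocks when a resolution constraint fails. Reading a derivation tree from left to right gives a run, and conversely. So (v̄, w) ∈ M(f) exactly when this machine can run f from v̄ to the result w.

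### 3.2 The Observable Part of the Representation

**Erasure.** The *snapshot* cur(v) is obtained by replacing every node ⟨a,b⟩ of v by ⟨a⟩. A *reduced value* is like a value, with two differences. The content of each shared reference is a snapshot, and the tree may be infinite. The *erasure* ε(v) of a value applies cur to the content of each shared reference.

The *ground machine* is the machine of §3.1 working on reduced values, with the result of row 5 changed to ⟨cur v⟩. We say that f *realizes* (v̄, w) if the ground machine can run f from v̄ to the result w. Two facts follow by inspection of the rules.

- **(E)** Erasure maps runs of the machine of §3.1 to ground runs.
- **(L)** The ground steps made during a call neither read nor change the frames of its callers.

**Admissibility.** A *timed type* has rational numbers, called *times*, in place of lifetimes. A time is meant to be the moment at which a lifetime ends. Let inv(T) be the set of times at those reference nodes of the tree T that have a mut node as a proper ancestor.

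A timed reference type Q with outermost time α is *viable* if α < β for all β ∈ inv(Q). For example, mut₁ mut₂ int and immut₁ immut₁ int are viable, but mut₁ mut₁ int is not. A reduced value or snapshot is *admissible at* a timed type if it is finite and every reference occurring in it, also inside a prophecy, has a viable type.

A *schedule* for Σ assigns times to its lifetime parameters so that its constraints hold. A tuple of reduced values is *admissible* if, under some one schedule, each of its components is admissible at its type. Admissibility of a list of argument snapshots is defined in the same way. Only the relative order of finitely many times matters, so admissibility of finite data is decidable.

**Returns and divergences.** We define

> Ret(f) = { ε(t) | t ∈ M(f) and ε(t) is admissible },
>
> Div(f) = { cur(v̄) | the ground machine has an infinite run of f from v̄, and cur(v̄) is admissible }.

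In Div(f) the current values are finite, but the prophecies need not be. For t = (v̄, w) we write in(t) for cur(v̄). If t is admissible, then so is in(t).

### 3.3 Full Abstraction of the CHC Representation

**Theorem 1 (Full Abstraction).** *Let Σ be any COR signature, and let f and g range over COR functions of signature Σ.*

*(a) From Σ and an admissible tuple t one can compute a client K_t such that K_t[f] can return true if and only if t ∈ Ret(f). From Σ and an admissible list of snapshots c̄ one can compute a client K_c̄ such that K_c̄[f] can diverge if and only if c̄ ∈ Div(f).*

*(b) f ⊑_ret g if and only if Ret(f) ⊆ Ret(g).*

*(c) f ⊑_div g if and only if Div(f) ⊆ Div(g) and every t ∈ Ret(f) satisfies t ∈ Ret(g) or in(t) ∈ Div(g).*

*Proof.* Appendix A gives the complete argument, which has five steps.

First, we relate the ground machine to symbolic execution, for finite and infinite runs (A.1). Second, we show that a run uses only admissible tuples as long as its control flow still allows it to return (A.2). Third, we construct the clients, which proves (a) and the "only if" halves of (b) and (c) (A.3). Fourth, we prove the conservation law and use it to pass from finite tuples to their limits (A.4). Finally, we replace the calls of f in a ground run by calls of g, which proves the "if" halves (A.5). ∎

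Call Σ *plain* if no mut occurs below an immut in its types and some schedule makes all its reference types viable. Every simple signature is plain. So is the signature of `take_max`, and so is one that takes `&'a mut &'b mut List` without requiring b ≤ a.

**Corollary 1.** *Two COR functions f and g of the same signature are contextually equivalent if and only if Ret(f) = Ret(g) and Div(f) = Div(g). If the signature is plain, then f ⊑_ret g if and only if M(f) ⊆ M(g).*

*Proof.* The first claim combines (b) and (c). For a plain signature, ε is the identity and every finite tuple is admissible, so Ret(f) = M(f). ∎

### 3.4 Advanced Examples

**Example 1 (Erasure is necessary).** Take two arguments x, y and a result, all of type `&'a &'b mut i32`. Let f return x. Let g return y if `**x == **y`, and x otherwise. The tuple (⟨⟨0,1⟩⟩, ⟨⟨0,2⟩⟩, ⟨⟨0,2⟩⟩) lies in M(g) but not in M(f). After erasure the two relations agree, and neither function diverges. So f and g are contextually equivalent, and the unmodified least model is not fully abstract.

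**Example 2 (Admissibility is necessary).** Consider two functions that drop an argument of type mut_α mut_α int and return 0 and 1 respectively. No argument is admissible, so they are contextually equivalent, although their erased least models differ. The lender of such an argument would prevent its own lifetime from ending. A COR client that makes the call can therefore never return.

**Example 3 (Infinite prophecies are necessary).** The function `grow` of §1.1 is equivalent to a function that drops its argument and loops. For both, Ret is empty and Div contains every input. With finite prophecies only, Div(`grow`) would be empty while the other set would be unchanged.

**Example 4 (An equivalence that depends on the future).** Let a, b, c and the result have type `&'a mut bool`, and compare these bodies.

```rust
// f
*a = rand(); *b = rand(); *c = rand();
if rand() { a } else if rand() { b } else { c }
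// g
*a = rand(); *b = rand(); *c = rand();
if rand() { a } else if rand() || *a != *b { b } else { c }
```

Only f can return c while the other two cells differ. Nevertheless, both least models consist of the tuples whose result prophecy r° equals a°, b° or c°. Indeed, if the Boolean r° differs from both a° and b°, then a° = b°, and g may return c. Neither function diverges, so they are contextually equivalent. Which execution of g imitates a given execution of f depends on what the client writes later.

### 3.5 Discussions

**Library verification.** Suppose that a function with a plain signature is checked against a prophetic specification by CHC solving. If the check has a counterexample, then some t ∈ M(f) violates the specification. The client K_t exhibits this behavior in a concrete execution. So the translation introduces no false alarms, even when no caller is given.

**Divergence as a fixed point.** The frames from which the ground machine has an infinite run form the largest set D in which every frame does one of three things:

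- it takes a step other than a call to a frame in D;
- it calls a function whose entry frame is in D;
- it makes a call with a realized tuple and resumes in D.

Thus Div(f) is given by a greatest fixed point over the same clauses.

**Corollary 2.** *The relations ⊑_ret and ⊑_div are decidable for functions of COR programs in which no variable or result has a type containing int or μ. The programs may be recursive, and the clients are unrestricted.*

*Proof.* Each such type has finitely many values and reduced values. So the least and greatest fixed points can be computed by iteration. Admissibility is decidable, and Theorem 1 applies. ∎

**Limitations.** COR has no closures, unsafe code or address comparison, and a library cannot call back into its client. We make no claim about extensions with these features. Rust also accepts some borrows that COR cannot end, such as that of Example 2, so admissibility is specific to COR's lifetime rules.

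## 4 Related Work

**Correctness of Prophecy-Based Translations.** The calculus, the translation and the symbolic semantics used in our proof are due to Matsushita, Tsukada and Kobayashi [11]. RustHornBelt [8] proves prophetic specifications sound for a language with unsafe libraries, and RustHalt [10] treats termination. Thrust [15] combines prophecies with refinement types, Creusot [5] uses them for deductive verification, and VerusBelt [6] proves semantic soundness for a subset of Verus. These works cover richer languages than ours. To our knowledge, none of them proves that the prophetic relation of a function characterizes its contextual behavior. Nagatomi et al. [14] give a sound and complete prophecy-based reduction for assertion safety of whole message-passing programs.

**Other Models of Borrowing.** Aeneas [7] represents the end of a borrow by a backward function, and Pure Borrow [9] uses histories of mutations. Their aims are functional translation and purity, respectively, rather than full abstraction.

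**Full Abstraction.** Proving full abstraction by defining a test for each finite behavior goes back to Milner [13] and Plotkin [16]. The closest result in spirit is McCusker's fully abstract relational model of an interference-controlled imperative language extended with random choice [12]. That language has no lifetimes or borrows. Our two preorders follow the may and must testing of De Nicola and Hennessy [4].

**Prophecies and Unbounded Nondeterminism.** Prophecy variables are due to Abadi and Lamport [1], who use finiteness conditions to pass from finite prefixes to infinite behaviors. Apt and Plotkin [3] analyze the failure of continuity under countable choice. In our setting, the conservation law of Appendix A.4 supplies the finiteness that the limit argument needs.

## 5 Conclusion

We have extended the correctness theorem of RustHorn from terminating calls of simple functions to all COR functions and to divergence. After prophecies behind shared references are erased and inadmissible values are omitted, and with infinite prophecies allowed for divergence, the clauses record exactly what COR clients can observe.

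## A Proof of Full Abstraction

### A.1 Symbolic Execution

A *pre-value* is a finite reduced value that may also have *unknowns* as leaves. The *symbolic machine* follows the rules of the ground machine on pre-values, with two changes. Each new prophecy is an unknown that has not been used before. A resolution p := s substitutes s for p in the whole configuration.

A *symbolic run* starts at the entry of a simple function on a finite input. Its configurations are called *reachable*.

**Proposition 2 ([11, Appendices C.2, C.5 and C.6]).**

1. *A simple function can return w on ū if and only if some symbolic run from ū returns w. It can diverge on ū if and only if some symbolic run from ū is infinite.*
2. *Every reachable configuration has a successor, unless it is a single frame at a return statement.*
3. *In a reachable configuration, the second component of every node ⟨·,·⟩ is an unknown. Call such an occurrence a* give, *and any other occurrence of an unknown a* hole. *Every unknown that occurs has exactly one give and exactly one hole. Holes lie only in frozen variables.*

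In [11] these facts concern the *abstract operational semantics*. This is the symbolic machine with the original row 5, together with lifetime annotations that do not affect execution. Item 1 follows from its bisimulation with the concrete semantics. Items 2 and 3 are progress and preservation of safety, where safety ignores second components below shared references.

The facts transfer to our machine by erasure. The content of a shared reference always comes from an active variable. It therefore has unknowns only inside second components, and substitution preserves this. So ε deletes exactly the ignored occurrences, commutes with every step, and does not change which rules apply.

For a snapshot c of a given type, let dup(c) be the reduced value obtained by turning ⟨a⟩ into ⟨dup a, dup a⟩ at each mutable reference that is not below a shared one. Then cur(dup c) = c. Moreover, dup(c) has the same height as c, and the same reference types occur in both.

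Each unknown q is created together with an active reference ⟨v,q⟩. We call dup(cur v) the *default* of q.

Consider a resolution p := s. Its operand is active and holds the only give of p. Hence p does not occur in s, and s has a constructor at its root. It follows that p is resolved at most once, and that the unknowns in s can only be resolved later.

A *valuation* maps unknowns to reduced values of their types.

**Lemma 1 (Tracking a Ground Run).** *Let C be reachable, and let ρ be a valuation of its unknowns. Every finite or infinite ground run from ρC is the image, under an extension of ρ, of a sequence of symbolic steps from C.*

*Proof.* Consider one ground step. Its operands in C are active, so they agree with their images outside second components. The same rule therefore applies to C, with the same branch and the same integers. In row 5, cur(ρv) = cur(v).

Extend ρ by mapping each new unknown to the value that the ground step guessed. If the rule resolves p := s, then the ground step has checked ρp = ρs. So the substitution does not change the image of the configuration. Repeat this for each step, and take the union of the valuations. ∎

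A sequence of trees *converges* to a tree if, for each k, all but finitely many of its members agree with that tree on the top k levels.

**Lemma 2 (Instantiating a Symbolic Run).** *Let C₀ → C₁ → ⋯ be a symbolic run.*

1. *Every valuation of the unknowns that are not resolved in the first n steps extends to a valuation ρ with ρp = ρs for each resolution p := s in those steps. Then ρC₀ → ⋯ → ρCₙ is a ground run.*
2. *Let ρₙ be this extension of the defaults. If the run is infinite, then ρₙp converges for each p. The limit valuation ρ∞ maps the run to an infinite ground run.*

*Proof.* (1) Go through the resolutions from last to first, and set ρp = ρs. Each symbolic step then becomes a ground step whose constraint holds.

(2) We show by induction on k that the top k levels of ρₙp are eventually constant, for every p. If p is never resolved, then ρₙp is always its default. If p is resolved to s, then ρₙp = ρₙs for large n. The term s has a constructor at its root and finitely many unknowns, so the claim for k − 1 gives the claim for k. Each equation ρₙp = ρₙs passes to the limit. ∎

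### A.2 Admissibility of the Tuples in a Run

For timed trees, write T ≼ U if the following hold: they agree apart from their times; each time in T is at least the corresponding time in U; and these times are equal at nodes that have a mut as a proper ancestor.

**Lemma 3 (Subtyping).**

1. *If T ≤ U is derivable, and times are assigned to lifetimes monotonically, then T ≼ U.*
2. *Let S be a timed type, and let δ be smaller than every element of inv(S). Let θ replace each time β by max(β, δ). Then θS ≤ S is derivable, with times ordered numerically.*

*Proof.* (1) We use induction on the derivation, for all instantiations of the type variables that satisfy its assumptions. The relation ≼ is a partial order and is closed under limits. Only the two Amber rules need an argument.

Put A₀ = B₀ = unit, Aₖ₊₁ = T[Aₖ/X] and Bₖ₊₁ = U[Bₖ/Y]. The premise gives Aₖ ≼ Bₖ for all k, and also Bₖ ≼ Aₖ for the two-sided rule. The two sequences converge to μX.T and μY.U.

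(2) The *closure* of a subterm of S is obtained by replacing each free type variable by the closure of its binder. Call a subterm *rigid* if θ fixes its closure. We derive θS₀ ≤ S₀ by induction, for each subterm S₀ whose enclosing binders are all non-rigid. The derivation uses the assumptions that the Amber rule supplies for those binders.

Suppose S₀ is rigid. Then it has no free type variable, because the closure of that variable's binder would be part of the closure of S₀. So reflexivity applies.

Suppose S₀ is not rigid. For a variable use the assumption, and for μ use the Amber rule. For sums, products and own use covariance. For immut use covariance and then shorten the lifetime. For mut_β S₁, all times in the closure of S₁ lie in inv(S). Hence S₁ is rigid, and so closed, and it suffices to shorten the lifetime. ∎

A label is *live* if some return statement can be reached from it in the control-flow graph of its function. A configuration is *live* if the labels of all its frames are.

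**Lemma 4 (Admissibility).** *Let C₀ → ⋯ → Cₙ be a symbolic run with Cₙ live. The image under ρₙ of the arguments and result of each completed call is an admissible tuple. If Cₙ is about to make a call, then the snapshots of its arguments form an admissible list.*

*Proof.* **Times.** Extend the run formally, ignoring values. The top frame follows a path to a return statement, stepping over calls, and is popped. The next frame does the same, and so on. This is possible because Cₙ is live.

In the extended sequence, each `intro α` is matched by a later `now α` in the same frame. Give that instance of α the position of this `now` as its time. A parameter takes the time of the lifetime passed for it, which is later than the return of the frame.

This assignment is monotone. Suppose α ≤ β holds in some context, with α ≠ β. If α is local, then β is either a parameter or a local lifetime that cannot end while α remains. If α is a parameter, then so is β, and the inequality follows from constraints that were checked at the call. Induction on the depth of the stack finishes this case. In particular, each call determines a schedule for its callee.

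**Invariant.** Let τ(q) be the timed target type of the reference with which q is created. We claim the following for C₀, …, Cₙ and for every resolving term s:

> Every reference node has a viable type, and every occurrence of an unknown q has type τ(q).

The initial configuration has no references. We check the steps.

*Borrowing (rows 1 and 2).* Let γ occur in T. The variable x stays in the context, with a type that mentions γ, until after `now α`. So γ ends strictly later than α, and mut_α T is viable. Both occurrences of q have type T.

*Rows 5 and 7–14 on references.* Each resulting reference type Q′ has the same outermost time as the operand's type Q. Its target is a subtree of the target of Q, and Q′ is mutable only if Q is. Hence inv(Q′) ⊆ inv(Q), and Q′ is viable.

*Resolution.* The term s is the first component of the operand, with some subterms possibly replaced by new unknowns of the same types. So s satisfies the invariant at type τ(p). This is also the type of the hole that s fills.

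*Subtyping.* By Lemma 3(1), the outermost time of each reference type can only decrease, and its set inv is unchanged. The operand is active, so its unknowns lie below a mut and keep their types.

All other steps, including calls and returns, move, copy or discard references without changing their timed types.

**Conclusion.** By the invariant, the default of q is admissible at τ(q). Going through the resolutions from last to first shows that every ρₙp is admissible at τ(p). So ρₙ maps every pre-value in the run to an admissible value. Both claims follow, using the schedule that the call determines. ∎

### A.3 Construction of the Clients

Fix an admissible tuple t = (v̄, w) and a schedule that witnesses this. The lifetimes of the client are named by times. We generate code from two kinds of *request*, each for a value v that is admissible at T:

- make(v : T) creates a variable of type own T, intended to hold ⟨v⟩.
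- check(x, v : T) consumes x: own T, and is intended to succeed exactly when x holds ⟨v⟩.

A request may *defer* a check until a lifetime has ended. It may also *abort*, as explained below. Both kinds of request treat a μ-type through its unfolding, using `as`.

**Making.** Constants, injections, pairs and owning pointers are built from their components by the corresponding instructions. References are built as follows.

- For ⟨a,b⟩ : mut_α S, let o be the result of make(a : S). Execute `let m = mutbor_α o` and box m by row 15. Defer check(o, b : S) until α.
- For ⟨c⟩ : immut_α S, choose a time δ > α that is smaller than every element of inv(S). Viability makes this possible. Let θ be as in Lemma 3(2), and put u = dup(c). Let o be the result of make(u : θS). Execute `let m = mutbor_α o`, `immut m` and `m as immut_α S`, and box m. Defer check(o, u : θS) until α.

In the second case, u is admissible at θS. Indeed, each reference type occurring in u is θQ for a viable subtree Q of S, say with outermost time β. We have inv(θQ) = inv(Q) ⊆ inv(S), and both β and δ are smaller than every element of inv(Q).

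**Checking.** For unit, drop x. For int, compare the target with the constant, abort if they differ, and drop the variables involved. For a sum, match, abort in the wrong branch, and check the content in the right one. For a product, split x and check both parts. For own S, dereference x and check the content. References are checked as follows.

- For ⟨c⟩ : immut_α S, dereference x. Compare the resulting shared reference with c by the same case analysis, passing each pointer inside c by row 7.
- For ⟨a,b⟩ : mut_α S, dereference x to obtain m, and let o be the result of make(b : S). Execute `swap(*m,*o)` and `drop m`. Continue with check(o, a : S).

Apart from finitely many unfoldings of μ, each request generates finitely many requests for values of smaller height. So generation terminates and uses finitely many times.

**The main function.** The `main` of K_t takes no input and proceeds as follows.

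1. It introduces the times of the schedule and all other times used, and orders them numerically.
2. It makes and unboxes each vᵢ, and calls □ with the lifetimes of the schedule.
3. It boxes the result and checks it against w.
4. For each time γ in increasing order, it executes `now γ` and then the checks deferred until γ.
5. It returns true.

The client K_c̄ uses vᵢ = dup(cᵢ) and aborts directly after step 2.

**Aborting.** To *dispose of* a reference, drop it. To dispose of x: own T, call an auxiliary function for T that is polymorphic in the lifetimes of T. This function drops x if T is int or unit. Otherwise it unfolds, matches, splits or dereferences x, and disposes of the parts. Finitely many such functions suffice, since repeated unfolding and taking of subterms yields finitely many types. They terminate in symbolic runs, because active pre-values are finite and have no holes.

To abort, dispose of all active variables. Then end the remaining lifetimes in increasing order, each time disposing of the variables that become active. Finally return false. Each point of abortion has its own copy of this code.

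**Lemma 5 (Typing).** *The clients K_t and K_c̄ are well typed.*

*Proof.* If a variable is frozen until α, then all times in its type exceed α. For a mutable reference this is viability, and for a shared reference it follows from δ > α. This gives the side condition of `mutbor`.

It also follows that the requests arising from a check deferred until γ involve only times greater than γ. So these requests use only lifetimes that have not ended, and they defer checks only to later rounds of step 4.

At each `now γ`, the time γ is the least one remaining, and all active variables have been consumed. The remaining variables are frozen until γ or later, so their types do not mention γ. After the last round no variable or lifetime remains.

The cast of m is justified by Lemma 3(2) and covariance. The call is justified by the schedule. ∎

**Lemma 6 (Behavior of the Clients).**

1. *In a ground run of K_t[f] that returns true, the call of f has the tuple t.*
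2. *If f realizes t, then such a ground run exists.*
3. *Every maximal symbolic run of K_t[f] or K_c̄[f] reaches the call, with argument snapshots in(t) or c̄ respectively. The run is infinite only if that call never returns.*

*Proof.* (1) The run does not abort, so it executes every request. We show by induction on the height of v that each make(v : T) in the run yields ⟨v⟩, and that each check(x, v : T) starts with x = ⟨v⟩. Three cases are not immediate.

*Making ⟨a,b⟩.* By induction, o = ⟨a⟩. Borrowing gives m = ⟨a,q⟩ and o = ⟨q⟩ for some guess q. The ground value of o then stays unchanged until the deferred check, which forces q = b.

*Making a shared reference ⟨c⟩.* By induction, o = ⟨u⟩. Rows 1 and 5 give m = ⟨cur u⟩ = ⟨c⟩.

*Checking ⟨a,b⟩.* Let m = ⟨a′,b′⟩. By induction o = ⟨b⟩, so the swap gives m = ⟨b,b′⟩ and o = ⟨a′⟩. Row 4 forces b′ = b, and the check of o forces a′ = a.

Applying the claim to steps 2 and 3 proves (1).

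(2) At each borrow, guess the value named in its deferred check. The client makes no other guesses. By the same induction and calculations, each make yields its intended value, and each check succeeds when it starts from its intended value. The deferred checks do start from those values. So does the check of the result, if we use a run of f that realizes t.

(3) The code before the call has no branches. By induction on height, make(v : T) yields a pre-value with snapshot ⟨cur v⟩. The control-flow graph of `main` is acyclic, and disposal terminates. ∎

**Lemma 7 (Returning Calls).** *For an admissible tuple t, the following are equivalent: (i) t ∈ Ret(f); (ii) f realizes t; (iii) K_t[f] can return true.*

*Proof.* Fact (E) gives (i) ⇒ (ii). Lemma 6(2), Lemma 1 and Proposition 2(1) give (ii) ⇒ (iii).

Assume (iii). By Proposition 1, the machine of §3.1 has a run of K_t[f] that returns true. The tuple t′ of its call lies in M(f). By (E) and Lemma 6(1), ε(t′) = t. This is (i). ∎

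**Lemma 8 (Diverging Calls).** *Let C be a reachable configuration that has just called f, with an admissible list c̄ of argument snapshots. Then c̄ ∈ Div(f) if and only if the symbolic machine can continue forever from C without returning from this call.*

*Proof.* Suppose it can. Apply Lemma 2(2) to the whole run, and discard the callers' frames using (L). This gives an infinite ground run of f from arguments with snapshots c̄.

Conversely, take an infinite ground run of f from some v̄ with cur(v̄) = c̄. By Proposition 2(3), the arguments in C consist of c̄ with distinct unknowns as second components. So some valuation maps them to v̄. Extend it by defaults, place the ground run on top of the callers' frames, and apply Lemma 1. ∎

**Proof of Theorem 1(a), and of "only if" in (b) and (c).** Part (a) follows from Lemmas 6(3), 7 and 8 and Proposition 2(1). The same results show that K_t[f] can diverge exactly when in(t) ∈ Div(f).

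If f ⊑_ret g, then the clients K_t give Ret(f) ⊆ Ret(g).

If f ⊑_div g, then the clients K_c̄ give Div(f) ⊆ Div(g). For t ∈ Ret(f), consider the client that runs K_t and loops if the answer is true. With a function h in place of □, it can diverge exactly when t ∈ Ret(h) or in(t) ∈ Div(h). It can diverge with f, and hence with g. ∎

### A.4 Conservation of Charge

Consider a completed call in a symbolic run. Let ā be its arguments at entry, and let z be the pre-value that it returns. Let σ be the composition of the substitutions made during the call. The *pattern* of the call is π = (āσ, z). A valuation that satisfies the resolutions made during the call maps (ā, z) and π to the same tuple.

Write |·| for the number of constructor nodes. Constants count as constructors, and unknowns do not. The *charge* of a finite reduced value is defined by

> χ(⟨v,w⟩) = 1 + χ(v) − χ(w).

For every other constructor, it is 1 plus the sum of the charges of the children. For a tuple, put χ(v̄, w) = χ(w) − Σᵢ χ(vᵢ).

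**Lemma 9 (Conservation).** *Let π be the pattern of a call of f. Then f realizes every instance of π, finite or infinite. Every finite instance t satisfies*

> |π| = χ(t) + 2|in(t)|.

*Proof.* The unknowns of π are unresolved when the call returns. So the first claim follows from Lemma 2(1) and (L).

For the second claim, let p₁, …, pₖ be the unknowns of ā, and put c̄ = cur(ā) = in(t). At entry the top frame is active, so the hole of each pⱼ lies in a lower frame. Every other unknown present at entry has both of its occurrences in lower frames. Such an unknown is not resolved during the call, and both of its occurrences stay in place.

At the return statement, the configuration consists of z and the old lower frames, with pⱼσ in place of the hole of each pⱼ. By Proposition 2(3), every unknown that occurs in the list

> z, p₁σ, …, pₖσ

has exactly one give and one hole within this list. (If pⱼ is unresolved, then pⱼσ is its hole.)

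All second components in the list are unknowns. So when we sum the charges of its members under a valuation ρ, each constructor contributes 1. The hole of an unknown q contributes χ(ρq), and its give contributes −χ(ρq). The sum is therefore |z| + Σⱼ |pⱼσ|, which equals |π| − |c̄|.

For t = ρπ, the arguments have total charge |c̄| − Σⱼ χ(ρ(pⱼσ)). Hence

> χ(t) = χ(ρz) + Σⱼ χ(ρ(pⱼσ)) − |c̄| = |π| − 2|c̄|. ∎

**Lemma 10 (Limits).** *Let t₀, t₁, … ∈ Ret(g) all have the same argument snapshots and the same charge. If they converge to t, then g realizes t.*

*Proof.* By Lemmas 7 and 6, for each n some ground run of K_{tₙ}[g] contains a call with the tuple tₙ. By Lemma 1, tₙ is an instance of the pattern πₙ of a call of g. By Lemma 9, all πₙ have the same number N of constructors.

These constructors lie in the top N levels, where tₙ agrees with t for large n. For such n, the pattern πₙ is determined up to renaming by two finite choices. One is the set of positions of t at which it has constructors. The other is which of its remaining leaves carry the same unknown.

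So a single pattern π has infinitely many tₙ as instances. To be an instance of π is to have certain constructors at certain positions, and equal subtrees at certain pairs of positions. Both conditions pass to limits. Hence t is an instance of π, and Lemma 9 applies. ∎

The hypothesis on the charge cannot be dropped. A function can be able to return every finite list of zeros, yet it never realizes the infinite one as its result.

### A.5 Replacement of Calls

A call of □ made by the code of the client is an *outer call*. Outer calls are not nested. Consider a ground run of K[f] in which every outer call is completed and has a tuple that g realizes. By (L), we can replace each of these calls by a run of g. This gives a ground run of K[g] with the same configurations outside the outer calls. We call this *splicing*.

**Proof of "if" in Theorem 1(b).** Assume Ret(f) ⊆ Ret(g), and suppose K[f] can return w on ū. Take a symbolic run that does so, of length n. Its last configuration is live.

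By Lemmas 2 and 4, ρₙ maps it to a ground run whose outer calls have admissible tuples. These tuples lie in Ret(f) by Lemma 7. So they lie in Ret(g), and g realizes them. Splicing gives a ground run of K[g] from ū to w. By Lemma 1 and Proposition 2(1), K[g] can return w on ū. ∎

**Proof of "if" in Theorem 1(c).** Assume the two conditions, and let C₀ → C₁ → ⋯ be an infinite symbolic run of K[f] from ū. We construct an infinite symbolic run of K[g] from ū.

A frame whose label is not live never returns. So, by Proposition 2(2), every reachable configuration that is not live has an infinite continuation. In particular, we may assume that C₀ is live.

A *client configuration* is one whose frames all belong to K. Call a live client configuration of the run *critical* if the next step does one of the following:

1. it leads to a client configuration that is not live;
2. it starts an outer call that never returns in the run;
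3. it starts an outer call whose argument snapshots lie in Div(g).

An outer call that starts from a live client configuration and returns leads to another live client configuration. Therefore all client configurations up to the first critical one are live. If none is critical, then every outer call returns, and the run has infinitely many client configurations, all of them live.

Let Cₙ be a client configuration with no critical configuration before it. By Lemmas 2, 4 and 7, the tuple t of each earlier outer call under ρₙ lies in Ret(f). Since case 3 did not occur, in(t) ∉ Div(g). By assumption, we conclude:

> (∗) Under ρₙ, the tuple of every outer call before Cₙ lies in Ret(g).

*Some configuration is critical.* Let Cₙ be the first. By (∗) and Lemma 7, we can splice the ground run ρₙC₀ → ⋯ → ρₙCₙ. Lemma 1 then gives a reachable configuration C′ of K[g] that has ρₙCₙ as an instance. So C′ and Cₙ have the same labels, and their active variables have the same snapshots.

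In case 1, the next step from C′ reaches the same labels as the next step from Cₙ. The resulting configuration is not live, so it has an infinite continuation.

In case 2, the argument snapshots c̄ are admissible by Lemma 4. Lemma 8 gives c̄ ∈ Div(f) ⊆ Div(g). In case 3, c̄ ∈ Div(g) holds by definition. In both cases C′ calls g with snapshots c̄, and Lemma 8 gives an infinite continuation.

*No configuration is critical.* Fix an outer call, with pattern π. Let n range over the indices of the later client configurations, and put tₙ = ρₙπ. By (∗), each tₙ lies in Ret(g). These tuples have the same argument snapshots, and by Lemma 9 they have the same charge. By Lemma 2(2), they converge to ρ∞π. So g realizes ρ∞π, by Lemma 10.

This holds for every outer call. We can therefore splice the infinite ground run ρ∞C₀ → ρ∞C₁ → ⋯. The result passes through infinitely many client configurations, so it is an infinite ground run of K[g]. Lemma 1 turns it into an infinite symbolic run.

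In every case K[g] has an infinite symbolic run from ū. By Proposition 2(1), it can diverge on ū. This completes the proof of Theorem 1. ∎
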